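\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Two-Hidden-Layer ReLU Networks on Unstructured Meshes\\ from the Line Covering Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many neurons a ReLU network with two hidden layers needs in order to reproduce a linear finite element function in the plane. He, Li and Xu showed that $15N$ neurons per layer suffice on a uniform mesh with $N$ degrees of freedom, and they proposed an extension to unstructured meshes. We determine the optimal number, up to an additive $O(\sqrt N)$, for every finite element function $u$ on every quasi-uniform mesh of a polygon. It is the least number $\lambda(u)$ of straight lines that cover the corners of $u$. Hidden layers of widths $\lambda(u)+O(\sqrt N)$ and $O(\sqrt N)$ suffice, and the first layer needs at least $\lambda(u)$ neurons. Furthermore, we prove by a valuation argument that each first-layer neuron can serve only a number of corners proportional to the width of the second layer. It follows that the term $O(\sqrt N)$ is sharp, and that every $m\times n$ tensor-product mesh needs $\Theta(m+n)$ neurons.
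\end{abstract}

\section{Introduction}

A deep neural network (DNN) with the activation $\relu(t)=\max\{0,t\}$ computes a continuous piecewise linear (CPWL) function, and every CPWL function arises in this way~\cite{arora}. Linear finite element functions are therefore ReLU DNNs. The cost of writing them as such measures how much of finite element theory carries over to a given architecture. The required depth is now known. One hidden layer cannot produce a nodal basis function in two or more dimensions~\cite{hlxz}. Following the progress in~\cite{bakaev}, two hidden layers have been shown to produce every CPWL function in every dimension~\cite{brunck,zimmermann}. What remains is the number of neurons at this minimal depth.

In the plane, He, Li and Xu~\cite[Theorem~5.1]{hlx} found an explicit two-hidden-layer formula for the basis function of the uniform mesh. They deduced that a finite element function with $N$ degrees of freedom on such a mesh is a network with $15N$ neurons per layer, and they named unstructured meshes as a next step. Zanotti~\cite{zanotti} then represented every planar CPWL function with $p$ pieces by two hidden layers with $O(p)$ neurons. Other constructions on general meshes use a weak notion of representation~\cite{jin} or a discontinuous activation~\cite{hjx}. All of these neuron counts are linear in the size of the mesh. However, two layers of width $W$ contain about $W^2$ weights, so counting parameters only forces $W$ to be of order at least $\sqrt N$. In one variable, a second layer does create quadratically many breakpoints~\cite{ddfhp,syz}. It is natural to ask where a given mesh lies between $\sqrt N$ and $N$, and which feature of the mesh decides this.

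In this paper, we answer that question for all quasi-uniform meshes. Call a point a \emph{corner} of $u$ if $u$ agrees with no one-hidden-layer network near that point, and let $\lambda(u)$ be the least number of straight lines that cover the corners. Our main result (Theorem~\ref{thm:main}) is that the least number $\size(u)$ of neurons in a two-hidden-layer network equal to $u$ satisfies
\begin{equation}\label{eq:intro}
\lambda(u)\ \le\ \size(u)\ \le\ \lambda(u)+C\sqrt N
\end{equation}
for each individual finite element function $u$. The second hidden layer has only $O(\sqrt N)$ neurons, however unstructured the mesh is. The left inequality is a simple observation, used for other functions by Safran~\cite{safran}. The right inequality says that it is the only obstruction above the scale $\sqrt N$. For example, moving $M$ nodes of the uniform mesh of a square into general position makes the optimal size for the mesh $M/2+O(\sqrt N)$. We derive the right inequality from a bound that holds for every compactly supported planar CPWL function (Theorem~\ref{thm:general}). We also prove a second lower bound, of an algebraic nature (Theorem~\ref{thm:capacity}). It shows that the error term in \eqref{eq:intro} has the best possible order, and that thin meshes need far more neurons than either line covering or parameter counting predicts.

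Section~\ref{sec:prelim} introduces creases and corners. Section~\ref{sec:layered} treats functions whose corners lie on parallel lines, and Section~\ref{sec:general} reduces the general case to that one. Section~\ref{sec:lower} contains the algebraic lower bound and its consequences. Section~\ref{sec:conclusion} discusses what is left open.

\section{Preliminary results on ReLU DNNs and CPWL functions}\label{sec:prelim}

\subsection{Networks with two hidden layers}

Let $\cN_{(n_1,n_2)}$ be the set of functions on $\R^2$ computed by a fully connected ReLU network with two hidden layers of widths $n_1,n_2$, an affine output and no skip connections. Let $\size(f)$ be the least $n_1+n_2$ with $f\in\cN_{(n_1,n_2)}$.

We identify a line with an affine function $\ell$ that vanishes on it and has $|\nabla\ell|=1$. For a finite set $\cL$ of lines, let $H(\cL)$ be the span of the affine functions and the functions $\relu(\ell)$, $\ell\in\cL$. The sign of $\ell$ is irrelevant, because $\relu(-\ell)=\relu(\ell)-\ell$. Define
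\[
\cR(\cL,r)=\Big\{\,b+\sum_{i=1}^r\pm\relu(g_i)\ :\ b\in\R,\ g_i\in H(\cL)\Big\}.
\]
Each $f\in\cN_{(n_1,n_2)}$ belongs to $\cR(\cL,n_2)$ for some $\cL$ with $|\cL|\le n_1$. Conversely, the four neurons $\relu(\pm x)$, $\relu(\pm y)$ supply the linear functions. Thus
\begin{equation}\label{eq:calculus}
\cR(\cL,r)\subset\cN_{(|\cL|+4,\,r)},\qquad
\cR(\cL,r)+\cR(\cL',r')\subset\cR(\cL\cup\cL',r+r').
\end{equation}

We will need to switch the variable $y$ on and off according to the value of $x$. For $a<b$ and $\delta>0$, put
\begin{equation}\label{eq:eta}
\eta_{a,b}(x,y)=\frac{\psi(x+\delta y)-\psi(x)}{\delta},\qquad \psi(x)=\relu(x-a)-\relu(x-b).
\end{equation}
Here $\psi$ is a rescaling of the function ReLU1 of~\cite{hlx}. The function $\eta_{a,b}$ is nondecreasing in $y$ and vanishes at $y=0$. If $|\delta y|\le\varepsilon$, then
\begin{equation}\label{eq:eta2}
\eta_{a,b}(x,y)=
\begin{cases}
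y,& a+\varepsilon\le x\le b-\varepsilon,\\
0,& x\le a-\varepsilon\ \text{ or }\ x\ge b+\varepsilon .
\end{cases}
\end{equation}

\subsection{Creases and corners}

A CPWL function is a continuous function on $\R^2$ that is affine on each cell of some finite line arrangement. Let $f$ be CPWL, $p$ a point, $t$ a unit vector, and $t^\perp$ the counterclockwise rotation of $t$ by a right angle. When the ray $p+\R_{>0}t$ is crossed counterclockwise close to $p$, the gradient of $f$ jumps by a vector $w_f(p,t)\,t^\perp$. We call $w_f(p,t)$ the \emph{weight}. It is linear in $f$, and for given $p$ it vanishes for all but finitely many $t$. The jumps around $p$ add up to zero, so
\begin{equation}\label{eq:balance}
\sum_t w_f(p,t)\,t=0 .
\end{equation}
The \emph{defect} of $f$ at $p$ in the direction $\pm t$ is
\[
d_f(p,t)=w_f(p,t)-w_f(p,-t),
\]
and $p$ is a \emph{corner} of $f$ if some defect at $p$ is nonzero. For the support function of a polygon, the defects at the origin are the invariants of Hadwiger and Glur~\cite{hadwiger}. Invariants of this kind also appear in~\cite{brunck}.

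Functions in $H(\cL)$ have no corners. Conversely, suppose that $p$ is not a corner of $f$. Subtracting multiples of $\relu(\ell)$, for lines $\ell$ through $p$, removes all weights at $p$ and leaves a function that is affine near $p$. So this definition agrees with the one in the introduction. Pairing $t$ with $-t$ in \eqref{eq:balance} also shows that
\begin{equation}\label{eq:three}
\text{at a corner, at least three pairwise nonparallel directions have nonzero defect.}
\end{equation}
Let $\lambda(f)$ be the least number of lines that cover the corners of $f$. The argument for the next lemma can be found in~\cite{safran}.

\begin{lemma}\label{lem:cover}
If $f\in\cR(\cL,r)$, then $\cL$ covers the corners of $f$. In particular, $f\in\cN_{(n_1,n_2)}$ implies $n_1\ge\lambda(f)$.
\end{lemma}

\begin{proof}
Near a point on no line of $\cL$, every $g_i$ is affine. Hence no $\relu(g_i)$ has a defect there.
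\end{proof}

Suppose now that $f$ has compact support. Along a line of direction $t$, the weight $w_f(\cdot,t)$ is a step function whose jump at $p$ is $d_f(p,t)$. A \emph{crease} is the closure of a maximal interval on which such a step function is a nonzero constant. Creases may cross, and their endpoints are exactly the corners.

It is convenient to use the language of statics. A segment $e$ with a real weight $w_e$ exerts at each endpoint $p$ the force $w_et_{e,p}$, where $t_{e,p}$ is the unit vector pointing from $p$ into $e$. A finite family of weighted segments, which may cross or overlap, is \emph{in equilibrium} if the forces at every point add up to zero. By \eqref{eq:balance}, the creases of $f$ are in equilibrium. The converse is a form of Maxwell's correspondence~\cite{maxwell}, and we include its proof.

\begin{lemma}\label{lem:maxwell}
For each family in equilibrium there is a unique compactly supported CPWL function $f$ such that $w_f(p,t)$ is the total weight of the segments containing an initial piece of the ray $p+\R_{>0}t$. It vanishes outside the convex hull of the segments, and its corners are among their endpoints.
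\end{lemma}

\begin{proof}
Rotate the plane so that no segment is vertical. Let $e$ be the graph of an affine function $\gamma_e$ over $[a_e,b_e]$, and let $c_e>0$ be the first coordinate of its unit direction. Put
\[
f(x,y)=\sum_{e:\ a_e\le x<b_e}w_ec_e\relu\big(y-\gamma_e(x)\big).
\]
The term of $e$ has weight $w_e$ along $e$. Compare the formulas valid on the two sides of a vertical line. An endpoint $p$ on this line contributes nothing to their difference near points of the line below $p$. Near points above $p$, it contributes
\[
\Big(\sum_{e\text{ ending at }p} w_et_{e,p}\Big)^{\!\perp}\cdot\big((x,y)-p\big)=0 .
\]
So the two formulas agree near all but finitely many points of the line. Hence $f$ is continuous and has no weight along vertical lines. Outside the convex hull, $f$ is locally affine. This region is connected and $f$ vanishes far to the left, so $f$ vanishes on all of it. A segment contributes to defects only at its endpoints. Finally, two functions with the same weights differ by an affine function, which gives uniqueness.
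\end{proof}

In particular, a compactly supported CPWL function is supported in the convex hull of its corners. Every extreme point of the convex hull of its support is therefore a corner.

\subsection{Linear finite element functions}

Let $\cT$ be a conforming triangulation of a polygon $\Omega$, with $N\ge1$ interior nodes $z$ and nodal basis functions $\varphi_z$. Let $V(\cT)$ be their span. As in~\cite{hlx}, these functions are extended by zero and are to be reproduced on the whole plane. Each crease of $u\in V(\cT)$ is a union of mesh edges, and different creases share no edge.

A vertex is \emph{essential} if it is a corner of some $u\in V(\cT)$. Outside finitely many proper subspaces of $V(\cT)$, every function has all essential vertices as corners. Thus $\lambda(\cT):=\max_u\lambda(u)$ is the least number of lines covering the essential vertices. We write $\size(\cT)$ for the least $n_1+n_2$ with $V(\cT)\subset\cN_{(n_1,n_2)}$.

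\begin{lemma}\label{lem:essential}
Let $z$ be an interior node, and let $vza$ and $vzb$ be the two triangles on an edge $vz$. If $a,v,b$ are not collinear, then $v$ is essential. Consequently, an interior node with only interior neighbors is essential unless it has exactly four edges, lying on two lines.
\end{lemma}

\begin{proof}
At $v$, the function $\varphi_z$ has nonzero weight along $va$, and it has no weight except along $va$, $vz$ and $vb$. Neither of the last two rays is opposite to $va$, so $v$ is a corner. If this test fails for every neighbor of an interior node, then any two consecutive angles there add up to $\pi$. This forces four edges on two lines.
\end{proof}

The theorem of~\cite{hlx} is stated for sums $\sum_{i=1}^N\mu_i\,\varphi\circ T_i$, where $\varphi$ is the basis function of the uniform mesh and the $T_i$ are affine maps. In that generality, Lemma~\ref{lem:cover} already identifies the best replacement for the width $15N$.

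\begin{corollary}
Every such sum belongs to $\cN_{(3N,N)}$, and the width $3N$ cannot be reduced in general.
\end{corollary}

\begin{proof}
After an affine change of variables,
\[
\varphi=\relu\big(1-\max\{|x|,|y|,|x+y|\}\big)=\relu\big(1-\relu(x)-\relu(y)-\relu(-x-y)\big).
\]
This gives the upper bound. The six vertices of the support are corners of $\varphi$. A sum of $N$ disjoint translates in general position has $6N$ such corners, and no three are collinear.
\end{proof}

\section{ReLU DNNs for functions with corners on parallel lines}\label{sec:layered}

To get below linear size, one second-layer neuron must serve many parts of the mesh, as it does in the univariate constructions of~\cite{ddfhp,syz}. In this section we use the identity
\begin{equation}\label{eq:merge}
\relu\Big(\sum_jG_j\Big)=\sum_j\relu(G_j),
\end{equation}
which holds wherever no two of the $G_j$ have strictly opposite signs.

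\begin{theorem}\label{thm:layered}
Let $f$ be a compactly supported CPWL function whose corners lie on $k$ parallel lines. Suppose that each open slab between consecutive lines meets at most $s$ creases. Then $f\in\cR(\cL,6s)$ for a set $\cL$ of at most $7k$ lines.
\end{theorem}

\begin{proof}
Assume $f\ne0$, and rotate so that the lines are $x=x_i$ with $x_1<\dots<x_k$. The support of $f$ lies in $[x_1,x_k]\times(-R,R)$ for some $R$. Put $\varepsilon=\frac16\min_i(x_{i+1}-x_i)$ and $\delta=\varepsilon/R$.

Let $E_i$ be the set of creases that meet the slab $x_i<x<x_{i+1}$. Each $e\in E_i$ crosses the whole slab, on a line $y=\gamma_e(x)$. The jump $a_e$ of $\partial_yf$ across $e$ is constant along $e$. Since $f$ vanishes for $|y|\ge R$, integration in $y$ gives
\begin{equation}\label{eq:slab}
f(x,y)=\sum_{e\in E_i}a_e\relu\big(y-\gamma_e(x)\big)\quad(x_i\le x\le x_{i+1}),\qquad \sum_{e\in E_i}a_e=0 .
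\end{equation}

\emph{Step 1: splitting into blocks.} A \emph{block} is an interval $[x_i,x_{i+1}]$ with $1\le i<k$, or a point $\{x_i\}$ with $1<i<k$. To either of these we attach the set $E_i$. For a block $I$, let $P_I(x)$ be the point of $I$ nearest to $x$, and set
\[
\chi_I(x)=\relu\big(1-\dist(x,I)/\varepsilon\big),\qquad \Gamma^I_e(x)=\chi_I(x)\,\gamma_e(P_I(x)).
\]
If $I=[\alpha,\beta]$, then $\Gamma_e^I$ is piecewise linear with knots $\alpha-\varepsilon,\alpha,\beta,\beta+\varepsilon$, and $|\Gamma_e^I|<R$. By \eqref{eq:slab},
\[
F_I(x,y):=\sum_{e\in E_i}a_e\relu\big(y-\Gamma^I_e(x)\big)=
\begin{cases}
\chi_I(x)\,f\big(P_I(x),\,y/\chi_I(x)\big),&\chi_I(x)>0,\\
0,&\chi_I(x)=0.
\end{cases}
\]
Thus $F_{[x_i,x_{i+1}]}=f$ on its own slab. To the left of that slab it equals $F_{\{x_i\}}$, or zero if $i=1$. To the right it equals $F_{\{x_{i+1}\}}$, or zero if $i+1=k$. It follows that
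\begin{equation}\label{eq:blocks}
f=\sum_{i=1}^{k-1}F_{[x_i,x_{i+1}]}-\sum_{i=2}^{k-1}F_{\{x_i\}} .
\end{equation}

\emph{Step 2: localizing the neurons.} For $I=[\alpha,\beta]$, put $\eta_I=\eta_{\alpha-2\varepsilon,\,\beta+2\varepsilon}$. We claim that $F_I(x,y)=F_I(x,\eta_I(x,y))$ everywhere. Both sides vanish if $\dist(x,I)>\varepsilon$. Otherwise \eqref{eq:eta2} gives $\eta_I=y$ for $|y|\le R$. For $|y|>R$, monotonicity gives $|\eta_I|\ge R$, and both sides vanish again. Hence
\begin{equation}\label{eq:G}
F_I=\sum_{e\in E_i}a_e\relu(G^I_e),\qquad G^I_e=\eta_I-\Gamma^I_e .
\end{equation}
Where $\Gamma_e^I\ne0$ and $|y|\ge R$, we have $|\eta_I|\ge R>|\Gamma^I_e|$. Therefore $G_e^I\ge0$ for $y\ge R$ and $G_e^I\le0$ for $y\le-R$. For $|y|\le R$, the function $G^I_e$ vanishes unless $\dist(x,I)<3\varepsilon$.

\emph{Step 3: merging.} Divide the blocks into three groups: intervals with odd $i$, intervals with even $i$, and points. Blocks in one group are at least $6\varepsilon$ apart. So \eqref{eq:merge} holds on all of $\R^2$ for any choice of at most one function $|a_e|G_e^I$ from each block of a group. In each group, the terms of \eqref{eq:G} with $a_e>0$ thus merge into at most $s$ neurons, and so do those with $a_e<0$. By \eqref{eq:blocks}, $6s$ neurons suffice. The lines used are $x=x_i+j\varepsilon$ for $j=-2,\dots,2$, and $x+\delta y=x_i\pm2\varepsilon$.
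\end{proof}

By an $m\times n$ \emph{tensor-product mesh} we mean a rectangular grid with $m$ interior nodes in each row and $n$ in each column, with each cell cut by one diagonal. The spacings and the choices of diagonals are arbitrary.

\begin{corollary}\label{cor:tensor}
For every $m\times n$ tensor-product mesh, $V(\cT)\subset\cN_{(7m+18,\;12n+18)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:layered} with $k=m+2$ and $s=2n+3$, and then \eqref{eq:calculus}.
\end{proof}

For the uniform mesh of a square, this gives width $12\sqrt N+18$ in place of $15N$.

\section{ReLU DNNs for finite element functions on unstructured meshes}\label{sec:general}

On an unstructured mesh, the lines that cover the corners are in arbitrary position. We will use small pyramids to move the corners from these lines to a fixed number of parallel families, where Theorem~\ref{thm:layered} applies. We must then compute many pyramids with one neuron.

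\subsection{Moving a corner to a family of parallel lines}

\begin{lemma}\label{lem:pyramid}
Let $f$ be CPWL, let $\ell$ be a line through a point $v$, and let $\cF$ be a two-sided infinite family of parallel lines with unit spacing. Suppose that $f$ has nonzero defect at $v$ in at most $r$ directions. Suppose also that these directions and $\ell$ make angles at least $\theta>0$ with the lines of $\cF$. Then there are a line $\ell'\in\cF$ within distance $1$ of $v$ and at most $r+1$ functions $G_i\in H(\{\ell,\ell'\})$ such that:
\begin{enumerate}
\item[(a)] each $\relu(G_i)$ is a pyramid over a quadrilateral lying within distance $C(\theta)$ of $v$;
\item[(b)] every corner of $\relu(G_i)$ other than $v$ lies on a line of $\cF$;
\item[(c)] for suitable signs, $v$ is not a corner of $f-\sum_i\pm\relu(G_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose orthonormal coordinates with origin $v$ in which $\cF$ consists of the lines $x\in a+\mathbb Z$, where $0<a\le1$. Let $\ell'$ be the line $x=a$, and write $\ell$ as $y=\sigma x$. The slope $\sigma$ and the slopes of the defect directions lie strictly between $-S$ and $S$, where $S=1+\cot\theta$. For $-S\le\sigma_-<\sigma<\sigma_+\le S$, put
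\[
G_{\sigma_-,\sigma_+}=x-(a+1)\relu(x-a)-\frac{\relu(y-\sigma x)}{\sigma_+-\sigma}-\frac{\relu(\sigma x-y)}{\sigma-\sigma_-}.
\]
This function is positive exactly inside the quadrilateral with vertices
\[
(0,0),\qquad(a,\sigma_-a),\qquad\big(a+1,\sigma(a+1)\big),\qquad(a,\sigma_+a).
\]
Its positive part is a pyramid with apex above $(a,\sigma a)$. This gives (a) and (b). At the origin, the pyramid has nonzero defects precisely for the slopes $\sigma_-,\sigma,\sigma_+$.

Cancel each defect of $f$ of slope $\tau>\sigma$ by a multiple of $\relu(G_{-S,\tau})$, and each defect of slope $\tau<\sigma$ by a multiple of $\relu(G_{\tau,S})$. Only the slopes $-S,\sigma,S$ can still carry a defect. Cancel the defect of slope $S$ by a multiple of $\relu(G_{-S,S})$. At most two directions remain, so by \eqref{eq:three} the origin is no longer a corner. Finally, absorb the absolute values of the nonzero multiples into the functions $G$.
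\end{proof}

\subsection{Computing many pyramids with one neuron}

For an integer $R\ge1$, let $\cG_R$ consist of the $O(R)$ lines
\[
x=c,\qquad y=c,\qquad x+y/R=c\qquad\big(c\in\tfrac12\mathbb Z,\ |c|\le R+1\big).
\]

\begin{lemma}\label{lem:pack}
Let $G_1,\dots,G_r\in H(\cL)$, and let $B_j=I_j\times J_j\subset[-R,R]^2$ be closed nondegenerate rectangles with integer vertices. Assume that:
\begin{enumerate}
\item[(i)] $G_j\le0$ outside the interior of $B_j$;
\item[(ii)] $G_i$ is affine on $B_j$ whenever $i\ne j$;
\item[(iii)] the intervals $I_j$ are at mutual distance at least $2$, and the intervals $J_j$ are disjoint.
\end{enumerate}
Then $\sum_j\relu(G_j)=\relu(g)$ for some $g\in H(\cL\cup\cG_R)$.
\end{lemma}

\begin{proof}
Let $Z_j=I_j\times[-R,R]$. We first show that, for any affine functions $A_1,\dots,A_r$, some $P\in H(\cG_R)$ equals $A_j$ on $Z_j$ for every $j$. Take a piecewise linear function of $x$ that equals $A_j(x,0)$ on $I_j=[a_j,b_j]$ and has knots only at the endpoints of these intervals. Add to it $\sum_j(\partial_yA_j)\,\eta_{a_j-1,\,b_j+1}$, with $\delta=1/R$. By \eqref{eq:eta2} and (iii), the sum has the required property.

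Put $G=\sum_jG_j$ and $Q(y)=\sum_j\dist(y,J_j)$. By (ii), $G-G_j$ agrees on $B_j$ with an affine function $A_j'$. By (iii), the convex function $Q-\dist(\cdot,J_j)$ agrees on $J_j$ with an affine function $A_j''$. Convexity gives
\begin{equation}\label{eq:convex}
Q(y)-A_j''(y)\ge\dist(y,J_j)\qquad(y\in\R),
\end{equation}
and both sides vanish on $J_j$. Let $K$ be a common Lipschitz constant of the functions $G-A_j'$. Choose $P$ as above for $A_j=A_j'-KA_j''$, and set $g_1=G-KQ-P$. Then
\[
g_1=(G-A_j')-K(Q-A_j'')\qquad\text{on }Z_j .
\]
On $B_j$ this equals $G_j$. By (i), $G-A'_j\le0$ on $\partial B_j$. Hence $G-A_j'\le K\dist(y,J_j)$ on $Z_j\setminus B_j$, and \eqref{eq:convex} gives $g_1\le0$ there. In particular, $g_1\le0$ on the boundary of $Z=\bigcup_jZ_j$.

Let $K'$ be a Lipschitz constant of $g_1$, and put
\[
g=g_1-K'\Big(\dist\big(x,\textstyle\bigcup_jI_j\big)+\dist\big(y,[-R,R]\big)\Big)\in H(\cL\cup\cG_R).
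\]
The bracket vanishes on $Z$ and is everywhere at least the distance to $Z$. Thus $g=G_j$ on each $B_j$, and $g\le0$ elsewhere.
\end{proof}

\subsection{The representation theorem}

The next theorem makes no assumption on the shapes of the pieces or on the degrees of the vertices. A \emph{strip} is the closed region between two parallel lines of any direction.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ with the following property. Let $h>0$, let $k,s\ge1$ be integers, and let $f$ be a CPWL function whose support has diameter at most $kh$. Suppose that every strip of width $h$ meets at most $s$ creases of $f$. If the lines of $\cL$ cover the corners of $f$, then $f\in\cR(\cL\cup\cG,\,Cs)$ for a set $\cG$ of at most $Ck$ lines. In particular,
\[
f\in\cN_{(\lambda(f)+Ck+4,\;Cs)} .
\]
\end{theorem}

\begin{proof}
Scale and translate so that $h=1$ and the support lies in $[-k,k]^2$. All implied constants below are absolute.

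\emph{Step 1: one simple function for each crease.} To each corner $v=(x,y)$, assign the lattice points $v'=(\lfloor x\rfloor,\lfloor y\rfloor+1)$ and $v''=v'+(1,0)$. The segments $vv'$ and $vv''$ are not parallel. We call them the \emph{legs} at $v$.

Let $e=v_1v_2$ be a crease, with its weight. We complete it to a family in equilibrium. For $i=1,2$, give the legs at $v_i$ the unique weights that cancel the force of $e$ at $v_i$. This leaves four forces, at $v_1',v_1'',v_2',v_2''$. The two forces of any weighted segment have zero sum and zero moment. So the uncancelled forces have zero sum and zero moment, now and at each later stage.

Consider the triangle with vertices $v_1'$, $v_1''$ and $v_1'+(0,1)$. A force at any other point can be cancelled by two weighted segments joining that point to vertices of the triangle, since two of the three available directions are independent. Do this for $v_2'$ and $v_2''$, unless they are already vertices of the triangle. Next cancel the force at $v_1'+(0,1)$ by the two sides that meet there. The remaining forces at $v_1'$ and $v_1''$ have zero sum and zero moment, so the third side cancels them.

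We have obtained a family in equilibrium with at most $12$ segments and at most $7$ endpoints, all within distance $3$ of $e$. Let $f_e$ be its function from Lemma~\ref{lem:maxwell}.

At a corner $v$, the forces of the creases ending at $v$ add up to zero. Hence the weights that these creases assign to either leg at $v$ add up to zero as well. In $f-\sum_ef_e$, therefore, both the creases and the legs cancel. Only segments between lattice points remain, so all corners of $f-\sum_ef_e$ are lattice points.

\emph{Step 2: moving the corners.} For $j=0,\dots,19$, let $\cF_j$ be the family of parallel lines of inclination $j\pi/20$ and unit spacing, one of which passes through the origin. Thus $\cF_0$ covers the lattice. Through each endpoint $p$ occurring in Step~1, choose a line $\ell(p)\in\cL\cup\cF_0$.

Fix a crease $e$. Its segments and the lines $\ell(p)$ at their endpoints have at most $12+7=19$ directions. Each direction makes an angle less than $\pi/40$ with at most one of the twenty families. Hence some family $\cF_{j(e)}$ makes an angle at least $\pi/40$ with all of them.

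Apply Lemma~\ref{lem:pyramid} to $f_e$ at each endpoint $p$, with the line $\ell(p)$ and the family $\cF_{j(e)}$. Subtract all the resulting $O(1)$ signed pyramids from $f_e$. By (b) and (c), every corner of the difference lies on a line of $\cF_{j(e)}$. Collect these differences according to $j(e)$, and add $f-\sum_ef_e$ to the group $j=0$. This gives
\begin{equation}\label{eq:decomp}
f=\sum_{j=0}^{19}f^{(j)}+\sum_i\pm\relu(G_i),
\end{equation}
where the corners of $f^{(j)}$ lie on lines of $\cF_j$ and the $\relu(G_i)$ are the pyramids.

Enclose the base of each pyramid in the interior of a rectangle $B_i=I_i\times J_i$ with integer vertices and sides of length $O(1)$. Each crease $e$ has now given rise to $O(1)$ \emph{objects}: the segments of Step~1, the eight projected edges of each of its pyramids, and their rectangles. They all lie within distance $O(1)$ of $e$, and hence in $[-R,R]^2$ for an integer $R=O(k)$. A strip of width $O(1)$ is covered by $O(1)$ strips of width $1$. The hypothesis therefore implies that
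\begin{equation}\label{eq:strip}
\text{every strip of width $O(1)$ meets only $O(s)$ objects.}
\end{equation}

\emph{Step 3: the functions $f^{(j)}$.} The corners of $f^{(j)}$ lie on $O(k)$ consecutive lines of $\cF_j$. The creases of $f^{(j)}$ that meet one open slab of $\cF_j$ cross it completely, so they lie on distinct lines. Each of them overlaps, inside the slab, a segment from Step~1 or a projected edge of a pyramid. By \eqref{eq:strip}, there are $O(s)$ such creases. Theorem~\ref{thm:layered} now represents $f^{(j)}$ with $O(k)$ lines and $O(s)$ second-layer neurons.

\emph{Step 4: the pyramids.} Each $G_i$ lies in $H(\{\ell_i,\ell_i'\})$. These two lines are taken from $\cL$ and from the $O(k)$ lines of $\bigcup_j\cF_j$ that meet $[-R,R]^2$. Draw an arrow from $i$ to $i'\ne i$ if $B_{i'}$ meets
\[
\ell_i\ \cup\ \ell_i'\ \cup\ (\R\times J_i)\ \cup\ \big((I_i+[-2,2])\times\R\big).
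\]
By \eqref{eq:strip}, all out-degrees are at most some $D=O(s)$. Every subgraph of the underlying undirected graph then has a vertex of degree at most $2D$. So the graph has a proper coloring with $2D+1$ colors.

Split each color class in two according to the signs in \eqref{eq:decomp}. Each resulting class satisfies (i)--(iii) of Lemma~\ref{lem:pack}. In particular, (ii) holds because $G_i$ is affine on any rectangle that misses $\ell_i$ and $\ell_i'$. Thus each class costs one neuron, and all classes use the same additional set $\cG_R$. The theorem follows from \eqref{eq:decomp} and \eqref{eq:calculus}.
\end{proof}

Fix a polygon $\Omega$ and a constant $c_0>0$. A mesh of $\Omega$ is \emph{quasi-uniform} if, for some $h$, each triangle has diameter at most $h$ and area at least $c_0h^2$. For such meshes the vertex degrees are bounded and $N\asymp h^{-2}$. We can now state our main result.

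\begin{theorem}\label{thm:main}
There is a constant $C=C(\Omega,c_0)$ such that the following holds for every quasi-uniform mesh $\cT$ of $\Omega$ with $N$ interior nodes. Every $u\in V(\cT)$ is reproduced on $\R^2$ by a ReLU DNN with two hidden layers of widths
\[
n_1\le\lambda(u)+C\sqrt N,\qquad n_2\le C\sqrt N ,
\]
and every two-hidden-layer representation of $u$ has $n_1\ge\lambda(u)$. Consequently,
\[
\size(u)=\lambda(u)+O(\sqrt N),\qquad \size(\cT)=\lambda(\cT)+O(\sqrt N)\asymp\lambda(\cT).
\]
\end{theorem}

\begin{proof}
The triangles that meet a strip of width $h$ lie in the intersection of $\Omega$ with a strip of width $3h$. By comparing areas, there are at most $3\operatorname{diam}(\Omega)/(c_0h)$ of them. So Theorem~\ref{thm:general} applies with $k,s=O(1/h)=O(\sqrt N)$. The lower bound is Lemma~\ref{lem:cover}.

For the last assertion, each $\varphi_z$ has a corner, and a vertex is a corner of only boundedly many $\varphi_z$. Hence the number of essential vertices is at least a constant times $N$. A line contains $O(\sqrt N)$ vertices, so $\lambda(\cT)$ is at least a constant times $\sqrt N$.
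\end{proof}

Compared with the $O(N)$ bound of~\cite{zanotti}, the second layer shrinks to $O(\sqrt N)$ on every such mesh, and the first layer is optimal up to $O(\sqrt N)$. Sparsity is not lost. A class in Step~4 contains $O(k)$ pyramids, because their intervals $I_i$ are disjoint. So each second-layer neuron has $O(\sqrt N)$ inputs, and the network has $O(N)$ nonzero weights.

Every order of growth between $\sqrt N$ and $N$ occurs. Take the uniform mesh of the unit square, with parallel diagonals and $N=n^2\ge4$ interior nodes. Two consecutive angles at an interior node add up to at most $3\pi/4$. By Lemma~\ref{lem:essential}, all interior nodes are essential, and they remain so under small perturbations. Move $M$ of them slightly, so that no three of the moved nodes are collinear. Then $M/2\le\lambda(\cT)\le\lceil M/2\rceil+n+2$, and therefore
\[
\size(\cT)=M/2+O(\sqrt N)\qquad(0\le M\le N).
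\]

The formula for $\size(\cT)$ extends to the graded meshes used for corner singularities~\cite{bkp}.

\begin{corollary}\label{cor:graded}
Fix $\kappa\in(0,1]$ and let $0<h\le1$. Suppose that $\cT$ is a shape-regular mesh of $\Omega$ in which the triangles at each vertex $v$ have diameter $\asymp h\rho(v)^{1-\kappa}$, where $\rho(v)=\max\{|v|,h^{1/\kappa}\}$. Then $\size(\cT)=\lambda(\cT)+O(1/h)$.
\end{corollary}

\begin{proof}
Let $\cL$ be a set of $\lambda(\cT)$ lines covering the essential vertices. Split $u=\sum_z\mu_z\varphi_z$ into parts $u_\rho$, where $\rho$ runs through the powers of $2$ and $u_\rho$ contains the nodes with $\rho/2<\rho(z)\le\rho$. A nonzero part $u_\rho$ is supported within distance $O(\rho)$ of the origin, on triangles of diameter $\asymp h\rho^{1-\kappa}$. Its corners are covered by $\cL$. By the same area comparison as above, Theorem~\ref{thm:general} applies at this scale with $k,s=O(\rho^\kappa/h)$. These numbers have sum $O(1/h)$. By \eqref{eq:calculus}, the lines of $\cL$ are counted only once.
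\end{proof}

For these meshes $N\asymp h^{-2}$, so the error term is again $O(\sqrt N)$.

\section{Can the second hidden layer be made narrower?}\label{sec:lower}

Lemma~\ref{lem:cover} lets one line cover any number of corners. We now show that the number of corners it can actually serve is limited by the width of the second layer.

\subsection{An algebraic constraint at a corner}

Recall that a subring $\mathcal O$ of a field is a \emph{valuation ring} if it contains $\zeta$ or $1/\zeta$ for every $\zeta\ne0$. The integral closure of a subring in a field is the intersection of the valuation rings that contain it~\cite[Corollary~5.22]{am}. The idea of using this fact to prove that a geometric quantity is algebraic is borrowed from the proof of the bellows conjecture in~\cite{bellows}.

\begin{lemma}\label{lem:algebraic}
Let $f=b+\sum_{i=1}^r\pm\relu(g_i)$, where $g_i=A_i+\sum_{\ell\in\cL}c_{i\ell}\relu(\ell)$ and the $A_i$ are affine. Fix a point $p$. Let $F$ be a subfield of $\R$ such that $F^2$ contains
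\begin{itemize}
\item the vectors $c_{i\ell}\nabla\ell$, for all $i$ and all $\ell\in\cL$ through $p$, and
\item all unit vectors $t$ with $d_f(p,t)\ne0$.
\end{itemize}
Then every defect of $f$ at $p$ is algebraic over $F$.
\end{lemma}

Note that nothing is assumed about the functions $A_i$ or about the lines that miss $p$.

\begin{proof}
Suppose that $\xi=d_f(p,t_0)$ is transcendental over $F$. Choose a valuation ring $\mathcal O$ of $\R$ with $F\subset\mathcal O$ and $\xi\notin\mathcal O$. Let $\mathfrak m$ be its maximal ideal.

Each line $\R z$ with $z\in\R^2\setminus\{0\}$ contains a vector of $\mathcal O\times\mathcal O$ that is nonzero modulo $\mathfrak m$. Indeed, one may divide $z$ by a suitable one of its coordinates. This vector is unique up to a unit of $\mathcal O$. Its residue therefore determines a point $[z]$ of the projective line over $\mathcal O/\mathfrak m$. Since $F$ embeds in $\mathcal O/\mathfrak m$, nonparallel vectors of $F^2$ give different points.

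Define a map $\omega$ from $\R^2$ to the additive group $(\R/\mathcal O)^2$ by
\[
\omega(z)=\begin{cases}\text{the class of }z,& z\ne0\text{ and }[z]=[t_0^\perp],\\ 0,&\text{otherwise.}\end{cases}
\]
This map is additive on each line through the origin. We claim that
\begin{equation}\label{eq:periodic}
\omega(z+e)=\omega(z)\qquad(z\in\R^2,\ e\in F^2).
\end{equation}
If $z\in\mathcal O\times\mathcal O$, both sides vanish. Otherwise $z=\zeta z'$, where $1/\zeta\in\mathfrak m$ and $z'\in\mathcal O\times\mathcal O$ has nonzero residue. Then $z+e=\zeta(z'+e/\zeta)$, so $[z+e]=[z]$. The vectors $z$ and $z+e$ also have the same class, and \eqref{eq:periodic} follows.

For a CPWL function $\phi$, put
\[
\Phi(\phi)=\sum_t\omega\big(w_\phi(p,t)\,t^\perp\big).
\]
This is the sum of $\omega$ over the counterclockwise jumps of $\nabla\phi$ around $p$. It is additive in $\phi$.

We show that $\Phi(\relu(g_i))=0$. Cut a small disc around $p$ into open sectors, on each of which $g_i$ is affine and is either positive throughout or nonpositive throughout. The gradients of $g_i$ on these sectors differ by elements of $F^2$. By \eqref{eq:periodic}, $\omega$ takes one value $\omega_i$ on all of them. The jump of $\nabla\relu(g_i)$ between two sectors of the same kind lies in $F^2$ and contributes $0$. Passing from a nonpositive to a positive sector contributes $\omega_i$, and passing the other way contributes $-\omega_i$. These two events occur equally often in one turn, so the total is zero.

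It follows that $\Phi(f)=0$. On the other hand, pairing $t$ with $-t$ gives
\[
\Phi(f)=\sum_{\{t,-t\}}\omega\big(d_f(p,t)\,t^\perp\big).
\]
All directions with nonzero defect lie in $F^2$, so only the pair $\{t_0,-t_0\}$ contributes. Hence $\xi t_0^\perp\in\mathcal O\times\mathcal O$. Since $t_0^\perp$ is a nonzero vector of $F^2$, we get $\xi\in\mathcal O$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:capacity}
Let $\cT$ be any mesh whose vertex degrees are at most $\Delta$. Almost every $u\in V(\cT)$ has the following property. If $u\in\cR(\cL,r)$ and $S$ is a set of essential vertices, then
\[
|S|\le(\Delta+1)(r+1)\,|\cL(S)|,
\]
where $\cL(S)$ is the set of lines of $\cL$ that meet $S$.
\end{theorem}

\begin{proof}
Let $F_0$ be the countable field generated by the vertex coordinates and edge lengths of $\cT$. It contains the coordinates of the unit edge vectors and all defects of all $\varphi_z$. For almost every $u=\sum_z\mu_z\varphi_z$, the values $\mu_z$ are algebraically independent over $F_0$. Fix such a $u$.

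Consider the matrix with entries $d_{\varphi_z}(v,t)$. Its columns are indexed by the interior nodes $z$, and its rows by the pairs of a vertex $v\in S$ and an edge direction $t$ at $v$. Let $q$ be its rank, and choose $q$ columns that span the column space. Each $v\in S$ is essential, so it has a nonzero row. It is therefore a corner of one of the $q$ chosen basis functions. A basis function has at most $\Delta+1$ corners, so $|S|\le(\Delta+1)q$.

The defects $d_u(v,t)=\sum_z\mu_z\,d_{\varphi_z}(v,t)$ belonging to $q$ independent rows are algebraically independent over $F_0$. Let $F$ be generated over $F_0$ by the numbers $c_{i\ell}$ and the coordinates of $\nabla\ell$, for $i\le r$ and $\ell\in\cL(S)$. Since $|\nabla\ell|=1$, the transcendence degree of $F$ over $F_0$ is at most $(r+1)|\cL(S)|$. By Lemma~\ref{lem:algebraic}, the $q$ defects are algebraic over $F$. Hence $q\le(r+1)|\cL(S)|$.
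\end{proof}

\subsection{Sharpness of the upper bounds}

Our first consequence is a threshold for the second layer. On a suitable mesh, reducing its width from $12\sqrt N+18$ to about $\sqrt N/14$ raises the required width of the first layer from order $\sqrt N$ to order $N$.

\begin{corollary}\label{cor:threshold}
For each $n\ge2$ there is an arbitrarily small perturbation $\cT$ of the uniform mesh of the unit square, with $N=n^2$, such that $V(\cT)\subset\cN_{(7n+18,\,12n+18)}$, while $V(\cT)\subset\cN_{(n_1,n_2)}$ implies
\[
2n_1+7\sqrt N\,(n_2+1)\ge N .
\]
In particular, $O(\sqrt N)$ cannot be replaced by $o(\sqrt N)$ in Theorem~\ref{thm:main}, either in the bound on $n_2$ or in the formulas for the size.
\end{corollary}

\begin{proof}
Move the interior nodes horizontally by small generic amounts. Then three of them are collinear only if they lie in one row. Theorem~\ref{thm:layered}, applied to the $n+2$ horizontal mesh lines, gives the upper bound.

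As noted after Theorem~\ref{thm:main}, all $N$ interior nodes are essential, and $\Delta=6$. Take $u$ as in Theorem~\ref{thm:capacity}, and suppose that $u\in\cR(\cL,n_2)$ with $|\cL|\le n_1$. Let $S$ consist of the interior nodes that lie on no nonhorizontal line of $\cL$. Then $|S|\ge N-2n_1$ and $|\cL(S)|\le n$, which gives the inequality.

It follows that $n_1\ge N/4$ or $n_2+1\ge n/14$. We also have $n_1\ge\lambda(u)=\lambda(\cT)$ for almost every $u$, and $\lambda(\cT)\le n+2$. So $n_1+n_2-\lambda(\cT)\ge n/14-1$ for all large $n$.
\end{proof}

The second consequence settles tensor-product meshes of every aspect ratio.

\begin{corollary}\label{cor:thin}
Every $m\times n$ tensor-product mesh has $\size(\cT)=\Theta(m+n)$, with absolute constants.
\end{corollary}

\begin{proof}
The upper bound is Corollary~\ref{cor:tensor}. For the lower bound, assume $m\ge n$ and let $\ell_0$ be the line containing the bottom side. For each node $z$ in the lowest interior row, the convex hull of the support of $\varphi_z$ has an extreme point on $\ell_0$. A vertex on $\ell_0$ lies in at most three of these supports. Hence $\ell_0$ contains at least $m/3$ essential vertices.

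Take $u$ as in Theorem~\ref{thm:capacity}, and suppose that $u\in\cR(\cL,n_2)$ with $|\cL|\le n_1$. At most $n_1$ of those vertices lie on a line of $\cL$ other than $\ell_0$. The remaining ones form a set $S$ with $|\cL(S)|\le1$. Since $\Delta\le8$, we obtain $m/3\le n_1+9(n_2+1)$.
\end{proof}

For instance, the corners of a single row of $N$ uniform basis functions lie on three lines, and parameter counting asks only for order $\sqrt N$ neurons. Nevertheless, order $N$ neurons are needed. So the terms $k$ and $s$ in Theorem~\ref{thm:general} cannot be replaced by $\sqrt N$ for arbitrary meshes.

\section{Concluding remarks}\label{sec:conclusion}

We have determined the number of neurons that two hidden ReLU layers need for a linear finite element function on any quasi-uniform planar mesh. It is the line covering number of the corners, up to an error $O(\sqrt N)$ whose order is sharp. The mesh version of this formula also holds for meshes graded toward a point. The answer depends on the collinearity of the nodes: meshes with the same connectivity and almost the same angles can need anything between order $\sqrt N$ and about $N/2$ neurons.

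Several questions remain. We have not optimized the constant in Theorem~\ref{thm:general}, and we give no bound on the magnitudes of the weights. Theorems~\ref{thm:general} and~\ref{thm:capacity} apply to arbitrary planar meshes, but we do not claim that they match in that generality. It would be interesting to know the optimal size for every shape-regular mesh, and whether a hyperplane covering number plays the same role in higher dimensions.

\end{document}
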